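# A Short Proof of Indexability and Project-by-Project Retirement for Robust Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caro and Das Gupta proved that a multi-armed bandit with ambiguous transition probabilities is indexable and has an optimal project-by-project retirement policy. We derive both results from one short lemma. The solution of a one-arm restart problem gives an explicit subsolution or supersolution of the Bellman equation of the whole bandit, and hence a bound on the value of pulling that arm. With one arm the bounds give indexability, and with several arms they give the retirement theorem. The same solution yields the stopping-time formula for the robust Gittins index through a telescoping sum. The ambiguity sets need only be nonempty.

Keywords: robust bandits; Gittins index; indexability; restart problem; retirement policies; comparison principle.

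## 1. Introduction

In the multi-armed bandit (MAB) problem a controller advances one of several Markov reward processes in each period while the others stay frozen. When the transition probabilities are known, it is optimal to pull an arm with the largest Gittins index [6]. In the robust MAB (RMAB) problem of Caro and Das Gupta [2], an adversary picks each transition law from a given set, and the index rule can fail. Their main theorem describes what survives: every arm still has an index, and the indices tell the controller which arms to abandon and when to stop.

In this paper we give a simpler proof of that theorem. Specifically: 1) we bound the value of pulling an arm by substituting two explicit functions into the Bellman equation; 2) we read off from these bounds indexability, the restart characterization of the index, and the optimality of a *project-by-project retirement* (PPR) policy; and 3) we recover the stopping-time formula for the index and its monotonicity in the ambiguity sets. Propositions 1–4 below contain the propositions with the same numbers in [2].

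Several papers study bandits under ambiguity or risk. Kim and Lim [9] penalize the adversary by relative entropy, and Yu [16] obtains a retirement theorem for robust bandits in which new arms arrive. Cohen and Treetanthiploet [4] prove an index theorem under nonlinear expectations with a relaxed notion of optimality. Malekipirbazari and Çavuş [10] work with dynamic risk measures, and Chen and Urgun [3] derive bandit models and indices from axioms on preferences. The short classical proofs of Weber [13] and Tsitsiklis [12] establish optimality of the index rule, so they do not carry over to the RMAB problem.

The closest argument to ours is that of [2]. It obtains indexability from two inductions on value iterates, one for continuity and one for monotonicity in the retirement reward. A third induction, adapted from Bertsekas [1, Proposition 1.5.2], gives the retirement theorem through a subadditivity inequality among three bandits: all the arms, one arm, and the remaining arms. The restart characterization is stated there without proof. In contrast, we start from the restart problem, which supplies the index directly. We then need no continuity or monotonicity in the retirement reward, no root-finding argument, and no bandit made of the remaining arms.

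The ingredients are classical. The restart problem is due to Katehakis and Veinott [8], the retirement option to Whittle [14], and the comparison principle belongs to the theory of monotone contractions (see Denardo [5]). Our additive supersolution is modeled on the inequality in [1, 2], which in the classical case is related to the submodularity theorem of Weber [13]. What we add is to build it from the restart solution and a slice of the value function itself, so that a single lemma proves both halves of the theorem.

## 2. Model Formulation

We use the model of [2]. There are $N$ arms and a discount factor $\delta\in(0,1)$. Arm $n$ has a finite state space $\mathcal S_n$, a reward function $R_n:\mathcal S_n\to\mathbb R$, and for each $i\in\mathcal S_n$ a nonempty set $\mathcal U_n(i)$ of probability distributions on $\mathcal S_n$. Pulling arm $n$ in state $i$ earns $R_n(i)$. The adversary, called *nature*, then chooses the law of the arm's next state from $\mathcal U_n(i)$, unconstrained by its earlier choices. The other arms do not move. The controller maximizes the worst-case expected discounted reward.

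In any period the controller may instead retire with a lump sum $M\in\mathbb R$. This is equivalent to receiving forever the per-period reward
$$\lambda=(1-\delta)M.$$

Let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_N$, and write $(j,s_{-n})$ for the state $s$ with its $n$-th coordinate replaced by $j$. For $f:\mathcal S\to\mathbb R$ define
$$H_nf(s)=R_n(s_n)+\delta\inf_{p\in\mathcal U_n(s_n)}\sum_{j\in\mathcal S_n}p(j)f(j,s_{-n}).$$
We identify functions on $\mathcal S_n$ with functions on $\mathcal S$ that depend only on $s_n$, a class that $H_n$ preserves. Maxima and inequalities of functions are pointwise. The operator $H_n$ is monotone, and
$$H_n(f+g)=H_nf+\delta g\qquad\text{if $g$ does not depend on the $n$-th coordinate.}\tag{1}$$

The Bellman equation of the RMAB problem is
$$V=TV,\qquad\text{where}\quad Tf=\max\{M,\,H_1f,\dots,H_Nf\}.\tag{2}$$
Monotonicity and (1), with $g$ constant, make each $H_n$ a $\delta$-contraction in the supremum norm. So $T$ is a monotone contraction, and (2) has a unique solution $V$. We have the comparison principle
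$$f\le Tf\ \Longrightarrow\ f\le V,\qquad\qquad f\ge Tf\ \Longrightarrow\ f\ge V,\tag{3}$$
because in either case $T^kf$ converges monotonically to $V$.

Two remarks complete the setup. First, $V$ is the optimal worst-case reward, and a policy that always takes an action attaining the maximum in (2) is optimal. This is basic robust dynamic programming (Iyengar [7], Nilim and El Ghaoui [11]). To check it, treat retirement as an absorbing state with reward $\lambda$ and value $M$. Let $Y_t$ be the discounted reward collected before time $t$ plus $\delta^t$ times $V$ at the current state. Under a maximizing policy, $\mathbb EY_{t+1}\ge\mathbb EY_t$ whatever nature does. If nature comes within $\epsilon$ of each infimum in $H_nV$, then $\mathbb EY_{t+1}\le\mathbb EY_t+\delta^{t+1}\epsilon$ under every policy. Now sum over $t$ and let $\epsilon\to0$.

Second, the problem without retirement is a special case. If $\lambda$ is smaller than every reward, then $V\ge M$ gives $H_nV>\lambda+\delta M=M$, so the option is never used.

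## 3. Robust Index and Retirement Policy

Fix an arm $n$ and a state $i\in\mathcal S_n$. In the *restart problem* this arm is pulled forever and may be reset to $i$ before any pull. Its Bellman equation is
$$J(j)=\max\{H_nJ(i),\,H_nJ(j)\},\qquad j\in\mathcal S_n.\tag{4}$$
The right side is a contraction in $J$, so there is a unique solution. Define
$$\lambda_n(i)=(1-\delta)J(i),\qquad h=J-J(i).$$
Neither depends on $M$ or on the other arms. Setting $j=i$ in (4) gives $J(i)=H_nJ(i)$, and (1) gives $H_nh-\lambda_n(i)=H_nJ-J(i)$. Hence
$$h=\max\{0,\ H_nh-\lambda_n(i)\},\qquad h(i)=0,\qquad H_nh(i)=\lambda_n(i).\tag{5}$$

We will see that $\lambda_n(i)$ is the robust Gittins index. The next lemma says that pulling a high-index arm is at least as good as collecting its index once and then retiring. Pulling a low-index arm is at most as good as collecting its index once and staying in the same state.

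**Lemma 1.** *For every state $s\in\mathcal S$ and every arm $n$,*
$$\lambda_n(s_n)\ge\lambda\quad\Longrightarrow\quad H_nV(s)\ge\lambda_n(s_n)+\delta M,\tag{6}$$
$$\lambda_n(s_n)\le\lambda\quad\Longrightarrow\quad H_nV(s)\le\lambda_n(s_n)+\delta V(s).\tag{7}$$

*Proof.* Let $i=s_n$ and $\nu=\lambda_n(i)$, take $h$ from (5), and put $g(x)=V(i,x_{-n})$ for $x\in\mathcal S$.

*Claim 1: If $\nu\ge\lambda$, then $V\ge h+M$.*

Here $M-\nu\le\delta M$, so (5) and (1) give
$$h+M\le\max\{M,\ H_nh+\delta M\}\le T(h+M).$$
The claim follows from (3).

*Claim 2: If $\nu\le\lambda$, then $V\le h+g$.*

Equation (2) at the states $(i,x_{-n})$ gives $g\ge M$ and $g\ge H_mg$ for $m\ne n$. In particular $\nu\le(1-\delta)g$. By (5), $h\ge0$ and $H_nh\le h+\nu$. Therefore $h+g\ge M$ and, by (1),
$$H_m(h+g)=\delta h+H_mg\le h+g\qquad(m\ne n),$$
$$H_n(h+g)=H_nh+\delta g\le h+\nu+\delta g\le h+g.$$
So $T(h+g)\le h+g$, and the claim follows from (3).

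Apply $H_n$ to the inequality in each claim and evaluate at $s$. Since $H_nh(i)=\nu$ and $g(s)=V(s)$, identity (1) gives (6) and (7). ∎

Consider first arm $n$ alone with the retirement option, so that (2) reads $V=\max\{M,H_nV\}$. Let $D_n(\lambda)=\{i:H_nV(i)\le M\}$ be the set of states where retiring is optimal. The problem is *indexable* in the sense of Whittle [15] if, for every arm, these sets grow with $\lambda$ from $\emptyset$ to $\mathcal S_n$. The *robust Gittins index* of a state is the value of $\lambda$ at which pulling and retiring tie.

**Proposition 1.** *Every arm satisfies $D_n(\lambda)=\{i:\lambda_n(i)\le\lambda\}$, and the two actions tie in state $i$ exactly when $\lambda=\lambda_n(i)$. Thus indexability holds, and the robust Gittins index is the number $\lambda_n(i)$ given by the restart problem.*

*Proof.* Apply Lemma 1 to this single arm, recalling that $V\ge M$.

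- If $\lambda<\lambda_n(i)$, then (6) gives $H_nV(i)>\lambda+\delta M=M$.
- If $\lambda>\lambda_n(i)$, then (7) gives $H_nV(i)<\lambda+\delta V(i)\le V(i)$. Hence $V(i)=M>H_nV(i)$.
- If $\lambda=\lambda_n(i)$, then (6) gives $V(i)=H_nV(i)\ge M$. Now (7) reads $V(i)\le\lambda+\delta V(i)$, so $H_nV(i)=V(i)=M$. ∎

The function $h$ also gives the interpretation of the index as a reward rate. Suppose arm $n$ is pulled repeatedly from $Z_0=i$, and let $Z_t$ be its state at time $t$. A policy $\mathbf p$ of nature chooses the conditional law $p_t\in\mathcal U_n(Z_t)$ of $Z_{t+1}$ as a function of the history. Stopping times of $(Z_t)$ take values in $\{1,2,\dots,\infty\}$.

**Proposition 2.** *For every arm $n$ and state $i$,*
$$\lambda_n(i)=\max_{\tau}\ \inf_{\mathbf p}\ \frac{\mathbb E_{\mathbf p}\sum_{t<\tau}\delta^tR_n(Z_t)}{\mathbb E_{\mathbf p}\sum_{t<\tau}\delta^t}.\tag{8}$$

*Proof.* Let $\nu=\lambda_n(i)$, take $h$ from (5), and put
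$$e_t=R_n(Z_t)-\nu+\delta\sum_jp_t(j)h(j)-h(Z_t).$$
The event $\{t<\tau\}$ is known at time $t$. In expectations over this event we may therefore replace $\sum_jp_t(j)h(j)$ by $h(Z_{t+1})$. Telescoping and using $h(Z_0)=0$, we obtain
$$\mathbb E_{\mathbf p}\sum_{t<\tau}\delta^t\big(R_n(Z_t)-\nu\big)=\mathbb E_{\mathbf p}\sum_{t<\tau}\delta^te_t-\mathbb E_{\mathbf p}\big[\delta^\tau h(Z_\tau)\big].\tag{9}$$
All sums are dominated by geometric series, and $\delta^\tau h(Z_\tau)$ is read as $0$ when $\tau=\infty$.

*Claim 1: Some $\tau$ makes the ratio at least $\nu$ for every $\mathbf p$.*

Take $\tau=\inf\{t\ge1:h(Z_t)=0\}$, so that the last term of (9) vanishes. For $t<\tau$, either $t=0$ or $h(Z_t)>0$. In both cases (5) gives $H_nh(Z_t)=h(Z_t)+\nu$, so $e_t\ge0$. Hence (9) is nonnegative.

*Claim 2: For each $\epsilon>0$, some $\mathbf p$ makes the ratio at most $\nu+\epsilon$ for every $\tau$.*

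In each state let nature use a fixed law that comes within $\epsilon$ of the infimum in $H_nh$. Since $H_nh\le h+\nu$, we have $e_t\le\epsilon$. Since $h\ge0$, the right side of (9) is at most $\epsilon\,\mathbb E_{\mathbf p}\sum_{t<\tau}\delta^t$.

The two claims give (8). ∎

The proof also shows that (8) is unchanged if nature is restricted to stationary policies. The effect of ambiguity on the index is now immediate.

**Proposition 3.** *Enlarging the ambiguity sets of an arm cannot increase the index of any of its states.*

*Proof.* The infimum in (8) is then taken over a larger set of policies. ∎

We now return to $N$ arms. The *retirement set* of arm $n$ is $S^n_M=\{i:\lambda_n(i)<\lambda\}$. A policy is PPR if it never pulls an arm whose state is in its retirement set, and takes $M$ only when this is the case for all arms. Since idle arms are frozen, an arm that enters its retirement set is abandoned for good.

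**Proposition 4.** *For every $M\in\mathbb R$, some stationary PPR policy is optimal. More precisely, for every state $s$ and arm $n$,*
$$s_n\in S^n_M\ \Longrightarrow\ H_nV(s)<V(s),\qquad\qquad s_n\notin S^n_M\ \Longrightarrow\ H_nV(s)\ge M.\tag{10}$$

*Proof.* If $s_n\in S^n_M$, then (7) gives $H_nV(s)<\lambda+\delta V(s)\le V(s)$. Otherwise (6) gives $H_nV(s)\ge\lambda+\delta M=M$. This proves (10).

In each state choose an action attaining the maximum in (2), preferring a pull to retirement in a tie. This policy is optimal. By the first implication it never pulls an arm in its retirement set. By the second it does not retire while some arm is outside its retirement set. ∎

In particular, deleting an arm that is in its retirement set leaves the optimal reward unchanged. Conditions (10) correspond to displays (13) and (14) in the September 2015 text of [2]. Display (13) is printed there as $H_nV(s)<M$, which needs the correction made in (10) because the other arms may be valuable. For instance, two single-state arms with rewards $0$ and $3$, with $\delta=1/2$ and $M=2$, have $\lambda_1=0<\lambda$ but $H_1V=3>M$. The argument in [2] proves the deletion property just mentioned, so their proposition is unaffected.

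Caro and Das Gupta also showed that pulling an arm of largest index need not be optimal. The following example of their observation can be checked by hand. Let $\delta=1/2$ and $M=0$. Arm 1 pays $0$ on its first pull, after which nature sends it to one of the reward streams $(11,11,11,\dots)$ and $(19,0,0,\dots)$. Arm 2 pays $(6,0,0,\dots)$. By (8), arm 2 has index $6$, while the first stream holds the index of arm 1 to at most $11/2$. The index policy therefore starts with arm 2, and against the second stream it earns at most $6+19/4=10.75$. Starting with arm 1 guarantees $11$: the controller earns $11$ on the first stream and $19/2+6/4=11$ on the second.

## 4. Conclusion

Indexability and project-by-project retirement are the one-arm and many-arm readings of the same two bounds. These come from comparing $V$ with $h+M$ and $h+g$, where $h$ is the normalized restart solution and $g$ is $V$ with one coordinate held fixed.

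The proofs of Lemma 1, Proposition 1 and (10) use only the monotonicity of $H_n$ and identity (1). They therefore apply unchanged to any Bellman equation of the form (2) with these two properties. This includes finite-state models in which nature pays an arm-specific penalty inside the infimum, such as a relative entropy penalty of the kind used in [9].
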